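# Continuous and branching orthogonalization processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplying a matrix $A$ with $k$ linearly independent columns by a translated rank-$j$ correction can remove $2j$ of its extreme singular values, so that rank $\lfloor k/2\rfloor$ suffices for full orthogonalization. It is shown that this gain over the Gram-Schmidt process depends on discontinuity. For any prescribed singular values, over both the real and the complex field, the best worst-case error of a correction depending continuously on $A$ is that of removing only $j$ singular values. In particular, continuous full orthogonalization requires rank $k-1$, which Gram-Schmidt attains. For complex matrices and $j<k/2$, the least number of continuous branches of an optimal process is found for every set of singular values. On all such matrices together it is $j(2k-3j)+1$. For complex matrices with distinct singular values, the least rank allowing full orthogonalization with $b$ branches is $k/2+\Theta(k/\sqrt b)+O(1)$. For real matrices, $j=1$ and $k\geqslant 3$, $k\neq4,8$, the least number of branches is the immersion dimension of $\mathbb{RP}^{k-1}$.

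**Keywords** optimal orthogonalization, Gram-Schmidt orthogonalization, small rank correction, topological complexity, flag manifold, quiver representation, immersion dimension

**MSC(2020)** 65F25, 15A18, 55M30, 16G20

## 1 Introduction

The subject of this paper is the way an optimal orthogonalization depends on the matrix being orthogonalized. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$ and let $n\geqslant k\geqslant2$. Denote by $\mathcal A\subset\mathbb F^{n\times k}$ the matrices with linearly independent columns, by $\mathcal Q$ those with orthonormal columns, and by $\mathcal F_j\subset\mathbb F^{k\times k}$ the matrices of rank at most $j$. Nonorthogonality is measured in the spectral norm by

$$d(B)=\min_{Q\in\mathcal Q}\|B-Q\|=\max_i|1-\sigma_i(B)|.$$

If $A\in\mathcal A$ has the singular values $\sigma_1\geqslant\cdots\geqslant\sigma_k$, put

$$\epsilon_{p,q}(A)=\frac{\sigma_{p+1}-\sigma_{k-q}}{\sigma_{p+1}+\sigma_{k-q}}\qquad\text{for }p,q\geqslant0,\ p+q<k.$$

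This is the nonorthogonality left, after scaling, once the $p$ largest and the $q$ smallest singular values have been removed. It is non-increasing in $p$ and $q$. Huhtanen and Uusitalo [9, Theorem 2.8] proved for complex matrices and $j<k/2$ that

$$\min_{X\in\mathbb FI+\mathcal F_j}d(AX)=\omega_j(A):=\epsilon_{j,j}(A),\tag{1.1}$$

and that zero is reached with $j=\lfloor k/2\rfloor$. (Lemmas 2.2 and 2.3 below give (1.1) over both fields.) The Gram-Schmidt process needs about twice this rank. The gain comes from pairing a large singular value with a small one and correcting both with a single rank-one term. For this construction, see also [8] and the characterization of unitary-plus-low-rank matrices in [3].

These results concern one matrix at a time. The Gram-Schmidt and Löwdin orthogonalizations have the further property of being continuous in $A$, which matters when the basis depends on parameters. We ask how much of (1.1) a continuous process can achieve, and into how many continuous branches a process must be split to achieve the rest.

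For any prescribed singular values, the best worst-case error of a continuous process turns out to be

$$\nu_j(A)=\min_{p+q=j}\epsilon_{p,q}(A),\qquad 0\leqslant j\leqslant k-1.\tag{1.2}$$

Thus continuity removes the whole benefit of pairing, and Gram-Schmidt has the least rank among continuous full orthogonalizations. The value (1.2) persists if $b$ branches are allowed with $(b+1)j<k$. A process with worst-case error $\epsilon<\nu_j$ has jumps of size at least $(\nu_j-\epsilon)^2/4$ in its output $AX$, whatever the dimensions.

Now let $\mathbb F=\mathbb C$ and $j<k/2$. Fix singular values of which $p$ lie above $\sigma_{j+1}$ and $q$ below $\sigma_{k-j}$, with $p+q>j$. Attaining (1.1) on all matrices with these singular values takes exactly

$$\left\lfloor\frac{pq+(p+q)(k-p-q)}{(j+1-p)(j+1-q)}\right\rfloor+1\tag{1.3}$$

branches. Attaining it on all of $\mathcal A$ takes exactly $j(2k-3j)+1$. For larger $j$, the number needed to fully orthogonalize complex matrices with distinct singular values is found up to a factor of about four. For real matrices, the count for $j=1$ is already equivalent to the immersion problem for real projective spaces.

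Counting branches by topological means goes back to Schwarz [13] and Smale [14]. An and Đoković [2] used characteristic classes on flag manifolds to force zero patterns under unitary similarity. The immersion dimension appears as a number of branches in the work of Farber, Tabachnikov and Yuzvinsky [4] on motion planning, and our real case reduces to the maps studied there. The lower bound in (1.3) rests on Schofield's theorem on quiver representations [12], applied in the manner of Reineke's work on dimension expanders [11]. We are not aware of earlier work on the continuity of solutions to (1.1).

Section 2 gives a necessary condition and a matching construction, and then solves the continuous problem. Branches are counted in Section 3. Section 4 contains examples and Section 5 the conclusions. The algebraic statement behind (1.3) is proved in Appendix A.

## 2 Continuous orthogonalization processes

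Denote by $\mathcal O_\sigma\subset\mathcal A$ the set of matrices with the singular values $\sigma=(\sigma_1,\dots,\sigma_k)$, and put $\Sigma=\operatorname{diag}(\sigma)$. The quantities $\epsilon_{p,q}$, $\omega_j$ and $\nu_j$ are constant on $\mathcal O_\sigma$. Throughout, $0\leqslant j\leqslant k-1$.

**Definition 2.1.** A *process of rank $j$* on $\mathcal S\subset\mathcal A$ is a map $X:\mathcal S\to\mathbb FI+\mathcal F_j$. Its *error* at $A$ is $d(AX(A))$, and it is *exact* if the error vanishes on $\mathcal S$. A map has *$b$ branches* if its domain is a union of $b$ sets such that the restriction to each of them is continuous.

No regularity is required of these sets, and the two terms of $X=\alpha I+F$ need not be continuous separately. An algorithm built from continuous operations and tests, whose decision tree has $b$ leaves, defines a map with $b$ branches.

### 2.1 Constraints and corrections

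For $p+q\leqslant k$, the *$(p,q)$ corner* of a $k$-by-$k$ matrix is its submatrix in the first $p$ columns and the last $q$ rows. It contains no diagonal entry. To remove more than $j$ singular values, a correction must couple the two ends of the spectrum through such a corner.

**Lemma 2.2.** *Let $A=U\Sigma V^*$ be a reduced singular value decomposition. Suppose $X-\alpha I\in\mathcal F_j$ and $d(AX)\leqslant\epsilon<1$. Put*

$$p=\#\{i\mid|\alpha|\sigma_i>1+\epsilon\},\qquad q=\#\{i\mid|\alpha|\sigma_i<1-\epsilon\}.$$

*Then $p,q\leqslant j$, and the $(p,q)$ corner of $V^*XV$ has rank at least $p+q-j$. If $p+q<k$, then $\epsilon_{p,q}\leqslant\epsilon$. If $\epsilon<\nu_j$, then $p+q>j$ and $V^*XV$ has a nonzero $(c,a)$ entry with $c-a\geqslant k-j$.*

*Proof.* Write $Y=V^*XV=\alpha I+F$. The singular values of $\Sigma Y$ lie in $[1-\epsilon,1+\epsilon]$. If a unit vector $x$ supported on the first $p$ coordinates satisfied $Fx=0$, we would have $\|\Sigma Yx\|=|\alpha|\|\Sigma x\|>1+\epsilon$. If a unit vector $z$ supported on the last $q$ coordinates satisfied $z^*\Sigma F=0$, we would have $\|z^*\Sigma Y\|=|\alpha|\|z^*\Sigma\|<1-\epsilon$. Hence the first $p$ columns of $F$ are linearly independent, and so are its last $q$ rows. Therefore $p,q\leqslant j$. By the Frobenius rank inequality, the common $(p,q)$ corner of $F$ and $Y$ has rank at least $p+q-j$.

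If $p+q<k$, then $1-\epsilon\leqslant|\alpha|\sigma_{k-q}\leqslant|\alpha|\sigma_{p+1}\leqslant1+\epsilon$, which gives $\epsilon_{p,q}\leqslant\epsilon$. In particular, $p+q\leqslant j$ implies $\nu_j\leqslant\epsilon$. If $p+q>j$, deleting $p+q-j-1$ rows shows that the $(p,j+1-p)$ corner is nonzero. Its entries satisfy $c-a\geqslant k-j$. □

Conversely, a coupling can be turned into a correction. We use the Cayley transform, which preserves the rank of a perturbation (see [3, Section 7]).

Fix $p+q<k$ and let $P=(A^*A)^{1/2}$. With $h(t)=\min\{\sigma_{p+1},\max\{t,\sigma_{k-q}\}\}$, set

$$\alpha=\frac2{\sigma_{p+1}+\sigma_{k-q}},\qquad B=h(P)P^{-1},\qquad C=(B-I)(B+I)^{-1}=C_+-C_-,$$

where $C_\pm$ are the positive and negative parts of the Hermitian matrix $C$. Observe that $\|C\|<1$. The range of $C_-$ is spanned by the right singular vectors with $\sigma_i>\sigma_{p+1}$, and that of $C_+$ by those with $\sigma_i<\sigma_{k-q}$. For $W\in\mathbb F^{k\times k}$ define

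$$S=C_+^{1/2}WC_-^{1/2}-C_-^{1/2}W^*C_+^{1/2},\qquad X(A,W)=\alpha B(I-S)(I+S)^{-1}.\tag{2.1}$$

Since $S$ is skew-Hermitian, $X(A,W)$ is defined and continuous on $\mathcal A\times\mathbb F^{k\times k}$. We write $P_E$ for the orthogonal projector onto a subspace $E$.

**Lemma 2.3.** *For every $W$ we have $d(AX(A,W))=\epsilon_{p,q}(A)$. Let $E$ and $E'$ be subspaces of dimensions $p$ and $q$ containing the ranges of $C_-$ and $C_+$, respectively. If $W=P_{E'}WP_E$ has at least $s$ singular values equal to one, then $X(A,W)-\alpha I$ has rank at most $p+q-s$.*

*Proof.* The matrix $(I-S)(I+S)^{-1}$ is unitary, so the singular values of $AX(A,W)$ are $\alpha h(\sigma_i)$. This gives the first claim. From $B=2(I-C)^{-1}-I$ we obtain

$$X(A,W)-\alpha I=2\alpha(I-C)^{-1}(C-S)(I+S)^{-1}.$$

Moreover,

$$C-S=(C_+^{1/2}W+C_-^{1/2})(W^*C_+^{1/2}-C_-^{1/2})+C_+^{1/2}(P_{E'}-WW^*)C_+^{1/2}.$$

The first term has rank at most $p$, because its second factor maps into $E$. The second term has rank at most $q-s$. □

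In particular, $A\mapsto X(A,0)=\alpha B$ is a continuous, positive definite process of rank $p+q$ on $\mathcal A$.

### 2.2 Matrix functions on flag manifolds

We need two standard topological arguments. The first passes from constant data to continuous data.

**Lemma 2.4.** *Let $\mathcal V$ be a smooth vector bundle over a closed manifold $M$, and let $\mathcal W$ be a finite dimensional space of smooth sections spanning every fiber. Every continuous section of $\mathcal V$ has a zero in either of the following cases.*

(a) *The real rank of $\mathcal V$ equals $\dim M$, and every section in some nonempty open subset of $\mathcal W$ has exactly one zero.*

(b) *$M$ is a complex projective manifold, $\mathcal V$ and the sections in $\mathcal W$ are holomorphic, and every section in $\mathcal W$ has a zero.*

*Proof.* By parametric transversality, almost every section in $\mathcal W$ is transversal to the zero section. Its zero set is then Poincaré dual to the top Stiefel-Whitney class modulo 2 and, in case (b), to the top Chern class [7, 10]. In case (a) we may take the zero set to be one point, whose class is nonzero modulo 2. In case (b) it is a nonempty compact complex submanifold, whose class is nonzero because its Kähler volume is positive. A continuous section without zeros would force these classes to vanish. □

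The second replaces branches with globally continuous functions.

**Lemma 2.5.** *Let $(M,\rho)$ be a compact metric space. Let $\Omega\subset M\times\mathbb F^{k\times k}$ be open and invariant under positive scaling of the matrix. Suppose $X:M\to\mathbb F^{k\times k}$ has $b$ branches and its graph lies in $\Omega$. Then there are continuous $T_1,\dots,T_b:M\to\mathbb F^{k\times k}$ such that for every $z\in M$ some $(z,T_i(z))$ lies in $\Omega$.*

*Proof.* We may assume the sets $S_1,\dots,S_b$ of continuity to be disjoint. For $x\in S_i$ choose $\eta_x>0$ such that $\Omega$ contains the product of the open $\eta_x$-balls around $x$ and $X(x)$. Choose $0<\delta_x\leqslant\eta_x$ such that $\|X(y)-X(x)\|<\eta_x$ whenever $y\in S_i$ and $\rho(x,y)<2\delta_x$. Take a finite set $Z$ of points whose open $\delta_x$-balls cover $M$, and put

$$T_i(z)=\sum_{x\in Z\cap S_i}\max\{0,\delta_x-\rho(z,x)\}X(x).$$

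Given $z$, choose $i$ for which some coefficient is positive. Among the points of $Z\cap S_i$ with a positive coefficient, let $x$ have the largest $\delta_x$. All the others are within $2\delta_x$ of $x$. Hence $T_i(z)$ is a positive multiple of a matrix within $\eta_x$ of $X(x)$, while $\rho(z,x)<\eta_x$. □

Denote by $\mathcal M$ the manifold of $k$-tuples $(L_1,\dots,L_k)$ of mutually orthogonal lines in $\mathbb F^k$. Equivalently, it consists of the complete flags $E_i=L_1+\cdots+L_i$. We represent a flag by a unitary matrix $V$ whose columns span the lines. The zero pattern of $V^*TV$ and the ranks of its corners do not depend on the representative. Fixing $Q_0\in\mathcal Q$, we have a continuous map from $\mathcal M$ to $\mathcal O_\sigma$ given by

$$A_V=Q_0V\Sigma V^*.\tag{2.2}$$

Reduction to Hessenberg form remains possible when the matrix is allowed to depend on the flag.

**Proposition 2.6.** *For every continuous $T:\mathcal M\to\mathbb F^{k\times k}$ there is a flag $V$ such that $V^*T(V)V$ is upper Hessenberg.*

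*Proof.* The flags with $L_1=\mathbb Fe_1$ form a closed manifold of dimension $(k-1)(k-2)/2$ over $\mathbb F$. The quotient of $\mathbb F^{k\times k}$ by $\{T\mid TE_i\subset E_{i+1}\text{ for all }i<k\}$ is a bundle of the same rank, spanned by the constant matrices. If $e_1$ is a cyclic vector of a constant matrix $T$, the only zero is the Krylov flag $E_i=\operatorname{span}\{e_1,\dots,T^{i-1}e_1\}$. Apply Lemma 2.4(a). □

### 2.3 Optimal continuous orthogonalization

**Theorem 2.7.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. Suppose a process of rank $j$ on $\mathcal O_\sigma$ is continuous, or has $b$ branches with $(b+1)j<k$. Then its error is at least $\nu_j$ at some $A\in\mathcal O_\sigma$. Conversely, there is a positive definite process of rank $j$, continuous on $\mathcal A$, whose error on $\mathcal O_\sigma$ is $\nu_j$.*

*Proof.* For the converse, take $X(A,0)$ with $(p,q)$ attaining the minimum in (1.2) for the given $\sigma$.

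Suppose the error is less than $\nu_j$ at every $A_V$. Since $\nu_{k-1}=0$, we have $j\leqslant k-2$. By Lemma 2.2, the graph of $V\mapsto X(A_V)$ lies in the open set

$$\Omega=\{(V,T)\mid(V^*TV)_{ca}\neq0\text{ for some }c,a\text{ with }c-a\geqslant k-j\}.$$

If $X$ is continuous, this contradicts Proposition 2.6.

Suppose then that $X$ has $b$ branches with $(b+1)j<k$, and take $T_1,\dots,T_b$ from Lemma 2.5. Over the flags with $L_a=\mathbb Fe_a$ for $a\leqslant j$, consider the bundle

$$\mathcal V=\bigoplus_{c=j+1}^kL_c^{\oplus(c-j-1)}.$$

Its rank equals the dimension of the base. It is spanned by the sections obtained by projecting constant vectors $w_{c,l}$, $1\leqslant l\leqslant c-j-1$, onto $L_c$. At a zero, $L_c$ is orthogonal to $e_1,\dots,e_j$, to the $w_{c,l}$ and to $L_{c+1},\dots,L_k$. These are $k-1$ linear conditions, to be solved successively for $c=k,k-1,\dots,j+1$. They are independent at every stage for $w_{c,l}=e_{j+l}$, and hence for all nearby data. So Lemma 2.4(a) applies.

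For $c>k-j$, take as the $w_{c,l}$ the continuous functions $T_i(V)e_a$ with $i\leqslant b$ and $a\leqslant c-k+j$. There is room for them, since

$$b(c-k+j)\leqslant bj-(k-c)\leqslant c-j-1.$$

Set the remaining $w_{c,l}$ to zero. At a zero of this section no $(V,T_i(V))$ lies in $\Omega$, a contradiction. □

**Corollary 2.8.** *The least rank of a continuous exact process on $\mathcal O_\sigma$ is $k-\mu$, where $\mu$ is the largest multiplicity in $\sigma$. On $\mathcal A$, and on any neighborhood in $\mathcal A$ of a point of $\mathcal Q$, it is $k-1$. This rank is attained by the Gram-Schmidt process.*

*Proof.* We have $\nu_j=0$ if and only if $\mu\geqslant k-j$. The proof of Theorem 2.7 uses only the matrices (2.2). These lie in a given neighborhood of $Q_0$ if the $\sigma_i$ are chosen distinct and close to one. Finally, if $A=QR$ is the QR factorization with positive diagonal, then $R^{-1}$ is continuous in $A$ and the first column of $R^{-1}-r_{11}^{-1}I$ vanishes. □

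The discontinuities forced by Theorem 2.7 cannot be made small. Define the *jump* of a process on $\mathcal O_\sigma$ as

$$\eta=\lim_{\delta\to0}\sup\{\|AX(A)-A'X(A')\|\mid A,A'\in\mathcal O_\sigma,\ \|A-A'\|<\delta\}.$$

**Proposition 2.9.** *If a process of rank $j$ has error at most $\epsilon<\nu_j$ on $\mathcal O_\sigma$, then $\eta\geqslant(\nu_j-\epsilon)^2/4$.*

*Proof.* Fix $\eta'>\eta$ and $\epsilon<\epsilon'<\nu_j$, and put $g=\epsilon'-\epsilon$. Averaging with a fine partition of unity gives a continuous $T$ on $\mathcal M$ within $\eta'$ of $Q_0^*A_VX(A_V)$. Take $V$ from Proposition 2.6 and write $Y=V^*X(A_V)V=\alpha I+F$ with $F\in\mathcal F_j$. Then $\Sigma Y$ is within $\eta'$ of a Hessenberg matrix.

Let $p,q$ be given by Lemma 2.2 applied with $\epsilon'$, and put $s=p+q-j\geqslant1$. The $(p,q)$ corner of a Hessenberg matrix vanishes if $p+q<k$. If $p+q=k$, it has rank at most one, while $s=k-j\geqslant2$. Hence the $s$-th singular value of the $(p,q)$ corner of $\Sigma Y$ is at most $\eta'$.

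Let $\Delta$ be diagonal with the entries $(1+\epsilon')/(|\alpha|\sigma_i)$ for $i\leqslant p$ and one otherwise. The matrix

$$Z=\Delta\Sigma F=\Delta\Sigma Y-\alpha\Delta\Sigma$$

has rank at most $j$, norm less than 4, and the same corner as $\Sigma Y$. By the triangle inequality, its first $p$ columns $Z_1$ and its last $q$ rows $Z_2$ have all their singular values at least $g$. The corner equals $Z_2Z^+Z_1$, where $Z^+$ is the pseudoinverse.

The ranges of $Z^+Z_1$ and $Z_2^*$ have dimensions $p$ and $q$, and both lie in the range of $Z^*$. So the vectors $x$ with $Z^+Z_1x$ in the range of $Z_2^*$ form a subspace of dimension at least $s$. On it,

$$\|Z_2Z^+Z_1x\|\geqslant g\|Z^+Z_1x\|\geqslant g^2\|x\|/4.$$

Thus $\eta'\geqslant g^2/4$. Let $\eta'\to\eta$ and $\epsilon'\to\nu_j$. □

## 3 Branching orthogonalization processes

For $p,q\leqslant j$ and $p+q<k$, denote by $N_j(p,q)$ the number (1.3) if $p+q>j$, and set $N_j(p,q)=1$ otherwise. Observe that the $(p,q)$ corner of $V^*TV$ represents the map $E_p\to\mathbb F^k/E_{k-q}$ induced by $T$. For $p+q>j$, Proposition A.1 identifies $N_j(p,q)$ as the least number of constant matrices such that, at every complex flag, one of them has a $(p,q)$ corner of rank at least $p+q-j$.

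### 3.1 Upper and lower bounds

**Proposition 3.1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, $p,q\leqslant j$ and $p+q<k$. On the set of matrices with $\sigma_p>\sigma_{p+1}$ and $\sigma_{k-q}>\sigma_{k-q+1}$, there is a process of rank $j$ with $N_j(p,q)$ branches and error $\epsilon_{p,q}(A)$. If $p+q\leqslant j$, the gaps are not needed.*

*Proof.* If $p+q\leqslant j$, use $X(A,0)$. Otherwise put $s=p+q-j$ and take real matrices $T_1,\dots,T_b$, with $b=N_j(p,q)$, that are nondegenerate in the sense of Proposition A.1. Because of the gaps, the ranges $E$ of $C_-$ and $E'$ of $C_+$ have dimensions $p$ and $q$ and depend continuously on $A$.

Assign $A$ to the first $i$ for which $\tau=P_{E'}T_iP_E$ has rank at least $s$, and put

$$W=\tau f\big((\tau^*\tau)^{1/2}\big),\qquad f(t)=1/\max\{t,\sigma_s(\tau)\}.$$

On each branch $W$ is continuous and has at least $s$ singular values equal to one. Apply Lemma 2.3. □

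Given $\sigma$, $j$ and $\epsilon$, call a pair $(p',q')$ *admissible* if $p',q'\leqslant j$, $p'+q'<k$ and $\epsilon_{p',q'}\leqslant\epsilon$.

**Proposition 3.2.** *Let $\mathbb F=\mathbb C$, $\epsilon<1$, $p,q\leqslant j$ and $p+q<k$. Suppose every admissible pair satisfies $p'\geqslant p$ and $q'\geqslant q$. Then a process of rank $j$ with error at most $\epsilon$ on $\mathcal O_\sigma$ needs at least $N_j(p,q)$ branches.*

*Proof.* We may assume $s=p+q-j\geqslant1$. Let $(p',q')$ be the pair given by Lemma 2.2 at $A_V$. If $p'+q'<k$, it is admissible. If $p'+q'=k$, then $p'\geqslant1$ and $(p'-1,q')$ is admissible. In both cases $p'\geqslant p$ and $q'\geqslant q$. Deleting $p'-p$ columns and $q'-q$ rows, we see that the $(p,q)$ corner of $V^*X(A_V)V$ has rank at least $s$.

Suppose there are $b<N_j(p,q)$ branches. Lemma 2.5 gives continuous $T_1,\dots,T_b$ on $\mathcal M$ such that at every flag one of them has a $(p,q)$ corner of rank at least $s$. Such a corner has rank less than $s$ if and only if its kernel has dimension at least $u=j+1-q$.

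Consider the projective manifold consisting of a flag together with $u$-dimensional subspaces $K_1,\dots,K_b\subset E_p$. Over it we have the holomorphic bundle

$$\bigoplus_{i=1}^b\operatorname{Hom}(K_i,\mathbb C^k/E_{k-q}).$$

It is spanned by the sections induced by $b$-tuples of constant matrices, and each of these has a zero by Proposition A.1. By Lemma 2.4(b), the section induced by $T_1(V),\dots,T_b(V)$ also has a zero. There all the corners have rank less than $s$, a contradiction. □

### 3.2 Attaining $\omega_j(A)$

**Theorem 3.3.** *Let $\mathbb F=\mathbb C$ and $j<k/2$. Put $p=\#\{i\mid\sigma_i>\sigma_{j+1}\}$ and $q=\#\{i\mid\sigma_i<\sigma_{k-j}\}$. The least number of branches of a process of rank $j$ with error $\omega_j$ on $\mathcal O_\sigma$ is $N_j(p,q)$. If $p,q\geqslant1$, the number is the same for error at most $\epsilon$ whenever*

$$\omega_j\leqslant\epsilon<\min\{\epsilon_{p-1,j},\epsilon_{j,q-1}\}.$$

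*Proof.* We have $\epsilon_{p,q}=\omega_j$, so Proposition 3.1 gives the upper bound. If $p'<p$ and $q'\leqslant j$, then $\epsilon_{p',q'}\geqslant\epsilon_{p-1,j}>\omega_j$. Likewise, if $q'<q$ and $p'\leqslant j$, then $\epsilon_{p',q'}\geqslant\epsilon_{j,q-1}>\omega_j$. Such pairs are not admissible, and Proposition 3.2 gives the lower bound. □

To cover all matrices at once, the branches must remain continuous where the gaps close.

**Theorem 3.4.** *Let $\mathbb F=\mathbb C$ and $j<k/2$. The least number of branches of a process of rank $j$ with error $\omega_j(A)$ at every $A\in\mathcal A$ is $j(2k-3j)+1$.*

*Proof.* Put $D=j(2k-3j)$. Since $N_j(j,j)=D+1$, the lower bound follows from Theorem 3.3 with distinct singular values.

For the upper bound we use the Schubert cells of the manifold of pairs $E\subset G$ of subspaces of dimensions $j$ and $k-j$ (see [6]). For a subspace $H$, let $\pi(H)$ be the set of positions of the last nonzero entries of its nonzero vectors. Thus, with $H_m=\operatorname{span}\{e_1,\dots,e_m\}$, the dimension of $H\cap H_m$ is the number of elements of $\pi(H)$ not exceeding $m$. Attach to $(E,G)$ the word of length $k$ having the letter 1 on $\pi(E)$, 2 on $\pi(G)\setminus\pi(E)$, and 3 elsewhere. The pairs with a given word form a cell $\mathbb C^\ell$, where $\ell\in\{0,\dots,D\}$ is the number of inversions of the word. The boundary of a cell consists of cells of smaller dimension.

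Form $C_\pm$ with $p=q=j$. Let $R$ be the range of $C_-$ and $K$ the kernel of $C_+$. Call $(E,G)$ compatible with $A$ if

$$R\subset E\subset G\subset K.$$

The word of a compatible pair has 1 on $\pi(R)$ and 3 outside $\pi(K)$. Exchanging two inverted letters decreases the number of inversions. So among such words this number is least precisely when the remaining letters are in non-decreasing order.

Exactly one compatible pair has this word. Indeed, a subspace $H$ with $R\subset H\subset K$ satisfies $\pi(H)=\pi(R)\cup\pi(K\cap H_m)$ if and only if $H=R+(K\cap H_m)$, as is seen by comparing dimensions. This determines both $E$ and $G$. Denote the resulting pair by $\phi(A)$, and assign $A$ to the branch numbered by the dimension $\ell$ of its cell.

Let $A_l\to A$ within branch $\ell$. Compatibility means $P_EC_-=C_-$ and $C_+P_G=0$, so every limit point of $\phi(A_l)$ is compatible with $A$. It lies in a cell of dimension at most $\ell$, and therefore equals $\phi(A)$. By compactness, $\phi$ is continuous on each branch.

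The cells of dimension $\ell$ are contractible and relatively open in their union. Over this union we can therefore choose continuously a partial isometry $W$ from $E$ onto $G^\perp$. Lemma 2.3 with $E'=G^\perp$ and $s=j$ completes the proof. □

In particular, for odd $k$, full orthogonalization of complex matrices with rank $\lfloor k/2\rfloor$ takes exactly $(k+1)^2/4$ branches.

### 3.3 Full orthogonalization

Between this case and the single branch of Gram-Schmidt, rank can be traded for branches.

**Theorem 3.5.** *Let $\mathbb F=\mathbb C$, $\lfloor k/2\rfloor\leqslant j\leqslant k-1$ and $m=2j+2-k$. On the matrices with distinct singular values, the least number $b$ of branches of an exact process of rank $j$ satisfies*

$$\left\lfloor\frac{k^2}{4m^2}\right\rfloor\leqslant b\leqslant\left\lceil\frac{k^2}{m^2}\right\rceil.$$

*Proof.* Put $e=k-1-j$, so that $m=k-2e$ and $j+1=e+m$. If $e=0$, then $b=1$ and the claim holds. Assume $e\geqslant1$.

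For the upper bound, use Proposition 3.1 with $p=\lfloor(k-1)/2\rfloor$ and $q=k-1-p$. Then $\epsilon_{p,q}=0$. Since $p+1$ and $q+1$ are at least $k/2$,

$$N_j(p,q)=\left\lceil\frac{(p+1)(q+1)}{(p+1-e)(q+1-e)}\right\rceil\leqslant\left\lceil\frac{k^2}{m^2}\right\rceil.$$

For the lower bound, fix distinct singular values and take $\epsilon=0$. An admissible pair has $p'+q'=k-1$, so that $p',q'\geqslant e$. If $e\geqslant m$, then $2e>j$ and Proposition 3.2 gives

$$b\geqslant N_j(e,e)=\left\lfloor\frac{(j+1)^2}{m^2}\right\rfloor\geqslant\left\lfloor\frac{k^2}{4m^2}\right\rfloor.$$

If $e<m$, then $k<3m$ and the claimed bound is at most two. It holds by Corollary 2.8. □

An exact process on these matrices has rank at least $\lfloor k/2\rfloor$ by Lemma 2.2. Solving the inequalities for $j$ therefore gives the following.

**Corollary 3.6.** *On the complex matrices with distinct singular values, the least rank $j_b$ of an exact process with $b$ branches satisfies*

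$$\frac k2+\frac k{4\sqrt{b+1}}-1<j_b<\frac k2+\frac k{2\sqrt b}.$$

### 3.4 The first step for real matrices

**Theorem 3.7.** *Let $\mathbb F=\mathbb R$ and $k\geqslant3$. Consider processes of rank one with error $\omega_1(A)$ at every $A\in\mathcal A$. If $k\neq4,8$, their least number of branches is the least $b$ such that $\mathbb{RP}^{k-1}$ can be immersed in $\mathbb R^b$. If $k=4$ or $8$, it is $k-1$.*

*Proof.* We first show that $b$ branches suffice if and only if there is a continuous map

$$f:\{(x,y)\mid x,y\in\mathbb R^k\text{ orthonormal}\}\to\mathbb R^b\setminus\{0\}\tag{3.1}$$

which is odd in each variable.

Given a process, take $\sigma_1>\sigma_2=\cdots=\sigma_{k-1}>\sigma_k$. Then $\omega_1=0$, and $A_V$ depends only on the lines spanned by the first and last columns $x,y$ of $V$. Lemma 2.2 forces $p=q=1$ and $y^TX(A_V)x\neq0$. Apply Lemma 2.5 on the space of pairs of orthogonal lines, and put $f_i(x,y)=y^TT_ix$.

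Given $f$, use (2.1) with $p=q=1$. If $\sigma_1>\sigma_2$ and $\sigma_{k-1}>\sigma_k$, let $x,y$ be the first and last right singular vectors. Assign $A$ to the first $i$ with $f_i(x,y)\neq0$ and put $W=\operatorname{sign}(f_i(x,y))\,yx^T$. This does not depend on the signs of $x$ and $y$, and it is continuous on each branch. The remaining matrices form a closed subset of $\mathcal A$ on which $C_+$ or $C_-$ vanishes. There $W=0$ gives a correction of rank at most one. Since $\|S\|\leqslant2\|C_+\|^{1/2}\|C_-\|^{1/2}$, the process is continuous at these matrices, and they may be added to the first branch.

It remains to decide when (3.1) exists. An immersion in $\mathbb R^b$ lifts to an even map $\psi$ on the sphere, and its differential $f(x,y)=\psi'(x)y$ is as required. For $k=4,8$, the imaginary part of the quaternion or octonion product $\bar xy$ gives $b=k-1$.

Conversely, let $f$ be given. For unit vectors $x,z$ put $y=z-(x^Tz)x$ and

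$$g(x,z)=\big(x^Tz,\ \|y\|f(x,y/\|y\|)\big),$$

the second component being zero when $y=0$. This is a continuous map $S^{k-1}\times S^{k-1}\to\mathbb R^{b+1}\setminus\{0\}$, odd in each variable. By the Borsuk-Ulam theorem, $b\geqslant k-1$. For $k\neq2,4,8$, such a map exists only if $\mathbb{RP}^{k-1}$ can be immersed in $\mathbb R^b$. This is [4, Theorem 12], which rests on a theorem of Adem, Gitler and James [1]. □

## 4 Examples and remarks

The obstructions above concern families of matrices. Near a matrix with distinct singular values, the singular vectors can be chosen continuously, and one branch attains (1.1). The lower bounds also allow arbitrary right singular vectors, so structured families may need fewer branches.

**Example 4.1.** For $1\leqslant j<k/2$ we have $\nu_{2j}\leqslant\omega_j\leqslant\nu_j$, so continuity costs at most a factor of two in rank. This factor is attained. For $t>1$, take the singular values

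$$t^j,\dots,t,\ 1,\dots,1,\ t^{-1},\dots,t^{-j}.$$

Then $\omega_j=0$, whereas $\nu_{2j-1}=(t-1)/(t+1)$ is arbitrarily close to one for large $t$.

**Example 4.2.** Small rank perturbations of matrices with orthonormal columns are used in [9, Example 3.5] to illustrate the gain over Gram-Schmidt. Let $\mathbb F=\mathbb C$ and $k=1000$, with ten singular values above one, ten below one, and the rest equal to one. Theorem 3.3 gives the least number of branches of an exact process on $\mathcal O_\sigma$.

| rank $j$ | 10 | 11 | 12 | 14 | 19 | 20 |
|---|---|---|---|---|---|---|
| branches | 19701 | 4926 | 2189 | 789 | 198 | 1 |

Saving a single unit of rank over the continuous process already takes 198 branches.

**Example 4.3.** The order $k/j$ of the threshold in Theorem 2.7 cannot be improved. Let $1\leqslant j\leqslant k-2$ and $p+q=j+1$ with $|p-q|\leqslant1$. Take $p$ distinct singular values above one, $q$ distinct ones below one, and the rest equal to one. Then $\nu_j>0$, while Proposition 3.1 gives an exact process with $N_j(p,q)\leqslant4k/j+2$ branches.

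**Example 4.4.** Theorems 3.4 and 3.7, together with the table in [4], give the least number of branches needed to attain $\omega_1(A)$ on $\mathcal A$.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| complex | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 |
| real | 3 | 3 | 7 | 7 | 7 | 7 | 15 | 15 | 16 |

## 5 Conclusions

A translated rank-$j$ correction can remove $2j$ singular values of an individual matrix. If it is to depend continuously on the matrix, it removes only $j$ in the worst case, and the Gram-Schmidt process has optimal rank among continuous full orthogonalizations. For complex matrices and $j<k/2$, the branching needed to recover the optimum $\omega_j(A)$ has been determined exactly.

Two counts remain incomplete. The bounds of Theorem 3.5 differ by a factor of about four. For real matrices the exact count has been identified only for $j=1$, where a formula for all $k$ would solve the immersion problem for real projective spaces.

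## Appendix A Simultaneous corners of small rank

Let $p,q\leqslant j<p+q<k$ and $s=p+q-j$. Call a tuple $T_1,\dots,T_b\in\mathbb C^{k\times k}$ *degenerate* if there are subspaces $E\subset G$ of dimensions $p$ and $k-q$ such that every induced map $T_i:E\to\mathbb C^k/G$ has rank less than $s$. Nondegenerate tuples are related to the rank condensers of [5].

The following shows that the dimension count is always correct. For $s=1$ it follows from [11, Proposition 3.4]. For general quivers the corresponding count can fail [11, Example 5.1].

**Proposition A.1.** *If $b<N_j(p,q)$, then every $b$-tuple is degenerate. If $b\geqslant N_j(p,q)$, then the degenerate tuples form a proper algebraic subset. In particular, there is then a real nondegenerate tuple.*

*Proof.* Put

$$r=k-p-q,\qquad u=j+1-q,\qquad v=j+1-p,\qquad D=rp+q(p+r).$$

Then $1\leqslant u\leqslant p$ and $1\leqslant v\leqslant q$, and $b<N_j(p,q)$ means $buv\leqslant D$.

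The pairs $E\subset G$ form a projective variety of dimension $D$. For a fixed pair, the condition on each $T_i$ has codimension $(p-s+1)(q-s+1)=uv$. Hence the degenerate tuples form an algebraic set of codimension at least $buv-D$. This proves the second claim.

Assume $buv\leqslant D$. Recall that a representation of a quiver, i.e., a finite directed graph, assigns a complex vector space to each vertex and a linear map to each arrow. For dimension vectors, write $\beta\hookrightarrow\delta$ if every representation of dimension $\delta$ has a subrepresentation of dimension $\beta$. Put

$$\langle\beta,\gamma\rangle=\sum_a\beta_a\gamma_a-\sum_{a\to c}\beta_a\gamma_c.$$

For a quiver without oriented cycles and $\beta\leqslant\delta$, Schofield's theorem [12] (see also [11, Theorem 2.1]) states that

$$\beta\hookrightarrow\delta\quad\text{if and only if}\quad\langle\gamma,\delta-\beta\rangle\geqslant0\ \text{ for all }\gamma\hookrightarrow\beta.\tag{A.1}$$

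Take the vertices $1,\dots,b,\mathsf e,\mathsf g$ and the arrows $i\to\mathsf e$, $i\to\mathsf g$ and $\mathsf e\to\mathsf g$. Place $\mathbb C^k$ at every vertex, $T_i$ on $i\to\mathsf g$, and the identity on the other arrows. A subrepresentation of dimension $\beta=(u,\dots,u,p,p+r)$ consists of subspaces $K_i\subset E\subset G$ with $T_iK_i\subset G$. The induced maps then have rank at most $p-u=s-1$. So it suffices to prove $\beta\hookrightarrow\delta=(k,\dots,k)$.

Let $\gamma=(u_1,\dots,u_b,x,y)\hookrightarrow\beta$, and let $w$ be the mean of the $u_i$. Put

$$\bar x=p-x,\qquad\bar y=p+r-y,\qquad z=y-x,\qquad\lambda=rx+qy,\qquad t=\frac{r\bar x+q\bar y}D=1-\frac\lambda D.$$

These are all non-negative. For $z$ this holds because some representations of dimension $\beta$ are injective on $\mathsf e\to\mathsf g$. We have $\langle\gamma,\delta-\beta\rangle=\lambda-bvw$, so by (A.1) we must show that $bvw\leqslant\lambda$.

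Applying (A.1) to $\gamma\hookrightarrow\beta$ gives $\langle\gamma,\beta-\gamma\rangle\geqslant0$. Together with convexity, this yields

$$x\bar x+z\bar y\geqslant\sum_{i=1}^bu_i(\bar x+\bar y-u+u_i)\geqslant bw(\bar x+\bar y-u+w).\tag{A.2}$$

Suppose $bvw>\lambda$. Then $bw>\lambda/q$. Also $w>u\lambda/D$, so that $u-w<ut\leqslant pt$. The number $\Gamma=\bar x+\bar y-pt$ is non-negative, since $pr\leqslant D$ and $pq\leqslant D$. Therefore (A.2) gives

$$q(x\bar x+z\bar y)>\lambda\Gamma.\tag{A.3}$$

On the other hand, expanding and using $p\lambda-xD=q(pz-rx)$, we obtain

$$\lambda\Gamma-q(x\bar x+z\bar y)=rx\bar y+q\big(z\bar x-t(pz-rx)\big).\tag{A.4}$$

If $z\leqslant r$, then $pz-rx\leqslant z\bar x$, and $0\leqslant t\leqslant1$ gives $t(pz-rx)\leqslant z\bar x$. If $z>r$, then $\bar y=\bar x+r-z<\bar x$. Hence $t\leqslant(r+q)\bar x/D\leqslant\bar x/p$, and again $t(pz-rx)\leqslant z\bar x$. In both cases (A.4) is non-negative, contradicting (A.3). □
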